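# One Cross-Validated Covariance Matrix Estimator with the Optimal Oracle Constant in Every Schatten Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation can pick, from a library of covariance matrix estimators, one that is nearly best in the Frobenius norm. However, no candidate, and no convex combination of candidates, need be good in both the Frobenius and the spectral norm. We show that any library can be merged into one positive semi-definite estimate that serves all unitarily invariant norms at once. We assume independent, identically distributed, mean-zero observations with sub-exponential quadratic forms, crude bounds on their scale, and validation sets of at least polylogarithmic size. With high probability, simultaneously for all $q\in[1,\infty]$, the Schatten-$q$ error of the aggregate is at most $\beta_q+o(1)$ times that of the cross-validated oracle for that norm, plus a remainder. Here $\beta_q$ is the norm of the centering operator on $L_q$. It equals 1 for the Frobenius norm and 2 for the spectral and nuclear norms. The constant 2 holds for every other unitarily invariant norm. For Gaussian data with bounded spectrum and dimension proportional to the sample size, the Schatten remainders are optimal up to a logarithmic factor. In that setting, no estimator can lower any $\beta_q$ without inflating the remainder by a power of the dimension, even if it is designed for that norm alone.

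*Keywords:* aggregation; covariance matrix estimation; cross-validation; oracle inequalities; unitarily invariant norms

## 1 Introduction

An estimated covariance matrix is usually put to several uses, and they call for different measures of error. Perturbation bounds for eigenvalues and principal components involve the spectral norm, while average entrywise accuracy is measured by the Frobenius norm. In high dimensions the analyst must also choose among many estimators, based on thresholding (Bickel and Levina, 2008), tapering (Cai et al., 2010), shrinkage (Ledoit and Wolf, 2004) or factor models (Fan et al., 2013). The two choices interact. The best tapering bandwidth has a different order under the two norms (Cai et al., 2010), and the best eigenvalue shrinker depends strongly on the loss (Donoho et al., 2018).

Boileau et al. (2021), building on Dudoit and van der Laan (2005), proposed selecting from an arbitrary library by cross-validation. They proved an oracle inequality for the squared Frobenius loss. They also suggested that this loss could stand in for the spectral norm, reported simulations in which their selector did well in both norms, and left other losses as an open problem. Related work on the spectral norm treats particular estimator families, theoretically (Cai and Liu, 2011) or by simulation (Fang et al., 2016). This raises a basic question: can one estimate compete with the best candidate under every norm, when the best candidate changes with the norm?

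For a single norm, there is a theory in other models. Minimum distance selection attains three times the oracle error in total variation (Yatracos, 1985), and Goldenshluger (2009) gave related selectors for each $L_q$ norm. Bousquet et al. (2019, 2021) showed that the optimal factor in total variation is 2 if the output may lie outside the library; see Kale et al. (2026) for recent work on hypothesis selection. Omniprediction (Gopalan et al., 2022, 2023) handles many losses at once by making a predictor pass a family of linear tests. It concerns observation-level losses and post-processes the prediction separately for each of them.

We answer the question with one matrix. It attains an explicit constant $\beta_q\le2$ in every Schatten-$q$ norm, and the constant 2 in every unitarily invariant norm (Theorem 1). The main assumption is that quadratic forms in an observation are sub-exponential. No structure is imposed on the covariance matrix or on the candidates. For Gaussian data in the proportional regime, each $\beta_q$ is the best constant compatible with a remainder of the order we obtain (Theorem 2). In this sense, nothing is lost by leaving the Schatten norm unspecified.

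Several ingredients are borrowed. The argument for the constant 2 follows the geometric idea of Bousquet et al. (2019). We pass linear tests by defensive forecasting (Vovk et al., 2005), with the multiplicative weights of Cesa-Bianchi et al. (2007) and Gaillard et al. (2014). To these we add convex penalties that certify the sharp constants for non-commuting matrices, using a theorem of Heinävaara (2023). We also add a localization step that keeps the diameter of the library out of the remainder.

## 2 Problem Formulation and Background

Let $X_1,\dots,X_n$ be i.i.d. copies of a random vector $X\in\mathbb R^J$, $J\ge2$, with mean zero and covariance matrix $\psi_0$. The library consists of arbitrary maps $\hat\Psi_1,\dots,\hat\Psi_K$ from data sets to symmetric matrices.

For symmetric matrices put $\langle A,Q\rangle=\operatorname{tr}(AQ)$. The Schatten norm $\|A\|_q$ is the $\ell_q$ norm of the eigenvalues of $A$, so $q=1,2,\infty$ give the nuclear, Frobenius and spectral norms. The Ky Fan norm $\|A\|_{(r)}$ is the sum of the $r$ largest absolute eigenvalues. A unitarily invariant norm is a symmetric gauge function of the eigenvalues. For any norm $\nu$, let $\nu^*$ be its dual and let
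$$\Lambda(\nu)=\sup_{A\ne0}\nu(A)/\|A\|_2 .$$
For $\|\cdot\|_q$ this equals $\Lambda_q=J^{(1/q-1/2)_+}$. The letter $C$ denotes absolute constants, whose values may change.

A cross-validation scheme is a random split $B_n$, uniform over $V$ splits chosen independently of the data. Each validation set has $N=np_n$ observations, and $P^0_{n,B_n}$ is the empirical distribution of the training set. The risk of the cross-validated oracle for a norm $\nu$ is
$$\tilde\theta(\nu)=\min_{1\le k\le K}\mathbb E_{B_n}\,\nu\big(\hat\Psi_k(P^0_{n,B_n})-\psi_0\big),\qquad \tilde\theta_q=\tilde\theta(\|\cdot\|_q).$$
We seek one estimate $\hat\psi$ whose error $\nu(\hat\psi-\psi_0)$ is comparable to $\tilde\theta(\nu)$ for all these norms. Selection and convex stacking cannot provide one, even with knowledge of $\psi_0$.

**Proposition 1.** *Let $\psi_0=I$, and let the candidates be the constants $I+e_1e_1^\top$ and $(1+J^{-1/4})I$. Every convex combination $\psi$ of them satisfies*
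$$\max\left\{\frac{\|\psi-\psi_0\|_2}{\tilde\theta_2},\ \frac{\|\psi-\psi_0\|_\infty}{\tilde\theta_\infty}\right\}\ge\frac{J^{1/4}}2 .$$

All proofs are given in the Supplementary Material.

## 3 Loss Functions and Estimator Aggregation

### 3.1 Proposed Penalties

For $1\le q\le\infty$, define
$$\beta_q=\sup_\xi\frac{\|\xi-\mathbb E\xi\|_{L_q}}{\|\xi\|_{L_q}},\tag{1}$$
where $\xi$ ranges over nonzero, finitely supported real random variables. Then $1\le\beta_q\le2$, $\beta_2=1$ and $\beta_1=\beta_\infty=2$. For $1<q<\infty$ it is known (Franchetti, 1990; Móri, 2009) that
$$\beta_q=\max_{0\le a\le1}\big(a^{q-1}+(1-a)^{q-1}\big)^{1/q}\big(a^{1/(q-1)}+(1-a)^{1/(q-1)}\big)^{1-1/q}.$$
Thus $\beta_q>1$ unless $q=2$. For example, $\beta_3\approx1.096$ and $\beta_4\approx1.212$. Our proofs use only the definition (1).

To a norm $\nu$, a center $A$ and a radius $R>0$ we attach a constant $\beta(\nu)$ and a convex penalty $\phi$. If $\nu$ is a multiple of $\|\cdot\|_q$ with $1<q<\infty$, put $\beta(\nu)=\beta_q$ and
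$$\phi(M)=\int_0^{\nu(M-A)}\min\{\omega_q(u/R)^{q-1},\,6\}\,du,$$
where
$$\omega_q=\frac{\lambda_q}{q\beta_q^{q-1}},\qquad \lambda_q=\inf_{y>0}\frac{\beta_q^q(1+y)^q-y^q}{y}.$$
For $q=2$ this is a Huber function of the Frobenius distance. For every other norm, put $\beta(\nu)=2$ and $\phi(M)=\nu(M-A)$.

**Proposition 2.** *Let $G$ be a subgradient of $\phi$ at a symmetric matrix $M$. Then $\nu^*(G)\le6$, and every symmetric $\psi$ with $\nu(\psi-A)\le R$ satisfies*
$$\nu(M-\psi)\le\beta(\nu)R+\langle G,M-\psi\rangle.\tag{2}$$

The last term of (2) is affine in $\psi$. At $\psi=\psi_0$, one fresh observation estimates it without bias by $\langle G,M-XX^\top\rangle$. The task is to make these terms small for all norms and candidates at the same time.

### 3.2 The Cross-validated Aggregate

The procedure takes a finite family $\mathcal N$ of norms, scaled so that $\nu\le\|\cdot\|_2$. The family is divided into $H$ groups. Group $h$ has a member $\nu_h$ such that $\nu_h/2\le\nu\le2\nu_h$ for every $\nu$ in the group.

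The *default family* consists of:

- the norms $\|\cdot\|_q/\Lambda_q$ with $1/q\in\{0,1/L,2/L,\dots,1\}$, where $L=2N\lceil\log J\rceil$, grouped by intervals of $1/q$ of length $1/\log_2J$;
- the norms $r^{-1/2}\|\cdot\|_{(r)}$, $1\le r\le J$, grouped by dyadic blocks of $r$.

The only other inputs are crude scale bounds $0<s_0\le s_1$.

Fix a split. Write $A_k=\hat\Psi_k(P^0_{n,B_n})$ and add $A_0=0$ to the library. Let $Y_1,\dots,Y_T$ be the matrices $XX^\top$ of $T=\lfloor N/2\rfloor$ validation observations. Let $S$ be the average of $XX^\top$ over the other validation observations.

**Step 1: anchors.** For each $h,k,l$, choose $g_{hkl}$ with $\nu_h^*(g_{hkl})\le1$ and $\langle g_{hkl},A_k-A_l\rangle=\nu_h(A_k-A_l)$. Put $[Q]_h=\max_{k,l}|\langle g_{hkl},Q\rangle|$. The anchor $A^{(h)}$ is a candidate minimizing $[S-A_k]_h$. Give it the initial radius $\rho_h=s_0$.

**Step 2: tests.** Let
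$$\mathcal R=\{(s_0/N)(1+1/N)^j:j=0,1,\dots\}\cap(0,N^2s_1].$$
A *test* is an index $i=(\nu,k,R,D)\in\mathcal N\times\{0,\dots,K\}\times\mathcal R^2$. It has the penalty $\phi_i$ attached to $(\nu,A_k,R)$, the scale $D_i=D$, and the initial weight $W_i=1$. It belongs to the group $h$ of its norm, and is *active* as long as $D_i\ge26\rho_h$.

**Step 3: rounds.** For $t=1,\dots,T$, carry out the following.

*(a) Propose.* Put $e(M)=\max_h\{\nu_h(M-A^{(h)})-\rho_h\}$. If $\min_{M\succeq0}e(M)<0$, let
$$M_t\in\operatorname*{argmin}_{M\succeq0,\ e(M)\le0}\ \sum_{i\text{ active}}\frac{W_i}{D_i}\phi_i(M),$$
and set $\mu_0=1$. Otherwise let $M_t$ minimize $e$ over $M\succeq0$, and set $\mu_0=0$.

Both minima are attained, and Slater's condition holds in the first case. The optimality conditions therefore provide subgradients $G_{it}$ of $\phi_i$ and $g_{ht}$ of $\nu_h(\cdot-A^{(h)})$ at $M_t$, and multipliers $\mu_1,\dots,\mu_H\ge0$, such that
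$$\Big\langle\mu_0\sum_{i\text{ active}}\frac{W_i}{D_i}G_{it}+\sum_{h=1}^H\mu_hg_{ht},\ Y-M_t\Big\rangle\ge0\quad\text{for all }Y\succeq0.\tag{3}$$
Here $\mu_h>0$ only if $\nu_h(M_t-A^{(h)})\ge\rho_h$, and $\sum_{h=1}^H\mu_h=1$ when $\mu_0=0$. Inactive tests receive arbitrary subgradients. All choices are made measurably, before $Y_t$ is seen.

*(b) Check.* Group $h$ raises an *alarm* if $|\langle g,Y_t-A^{(h)}\rangle|\ge\rho_h$ for $g=g_{ht}$ or for some $g=G_{it}$ in that group. If there is any alarm, double the radius of each group that raised one and discard the round.

*(c) Update.* If there is no alarm, keep the round. For each active test, set
$$W_i\leftarrow W_i\big(1+\langle G_{it},M_t-Y_t\rangle/D_i\big).$$

**Step 4: output.** Let $\hat\psi_{B_n}$ be the average of $M_t$ over the kept rounds, or zero if there are none. The cross-validated aggregate is $\hat\psi=\mathbb E_{B_n}\hat\psi_{B_n}$. It is positive semi-definite.

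Each kept $M_t$ is a weighted barycenter of the candidates under a mixture of norms. A test gains weight when the next observation indicates that the barycenter should have been closer to its candidate in its norm.

### 3.3 Optimality of the Cross-validated Aggregate

**Theorem 1.** *Let $\hat\psi$ be the aggregate for the default family. Consider the following assumptions.*

**Assumption 1.** *There is $\sigma>0$ such that, for every symmetric $Q$ with $\|Q\|_2\le1$,*
$$\mathbb E\exp\big(|X^\top QX-\langle Q,\psi_0\rangle|/\sigma\big)\le2.$$

**Assumption 2.** *The scale bounds satisfy $s_0\le\sigma\le s_1$ and $\|\psi_0\|_2\le s_1$.*

**Finite-Sample Result.** *Let $0<\alpha<1/2$ and $\ell=\log\{JKNVs_1/(\alpha s_0)\}$. Suppose that both assumptions hold and $N\ge C\ell^5$, and put $\varepsilon=C\sqrt{\ell^3/N}$. With probability at least $1-\alpha$, simultaneously for all $q\in[1,\infty]$ and all unitarily invariant norms $\nu$,*
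$$\|\hat\psi-\psi_0\|_q\le(\beta_q+\varepsilon)\,\tilde\theta_q+C\sigma\Lambda_q\sqrt{\frac{\ell}{N}},\tag{4}$$
$$\nu(\hat\psi-\psi_0)\le(2+\varepsilon)\,\tilde\theta(\nu)+C\sigma\Lambda(\nu)\frac{\ell}{\sqrt N}.\tag{5}$$

**High-Dimensional Asymptotic Result.** *Under both assumptions, take $\alpha=1/n$ and suppose that $\ell^5/N\to0$ as $n,J\to\infty$. For every $q$ such that $\sigma\Lambda_q\sqrt{\ell/N}=o_P(\tilde\theta_q)$,*
$$\|\hat\psi-\psi_0\|_q\le(\beta_q+o_P(1))\,\tilde\theta_q.\tag{6}$$

Assumption 1 holds with $\sigma$ of order $\|\psi_0\|_\infty$ when $X=\psi_0^{1/2}Z$ and $Z$ has independent, standardized, uniformly sub-Gaussian coordinates. This follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If the spectrum is bounded and $q\ge2$, the remainder in (4) then involves the dimension only through a logarithm.

The assumption also covers the model of Boileau et al. (2021), in which the coordinates are merely bounded, with $\sigma$ of order $J$. In that case the square of our Frobenius remainder agrees with their remainder, of order $J^2(1+\log K)/N$, up to the logarithm. The procedure does not need to know $\sigma$, and the ratio $s_1/s_0$ enters only through $\ell$.

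Theorem 1 is derived from a result for arbitrary norms.

**Proposition 3.** *Let $\mathcal N$ be any family as in Section 3.2, with $H$ groups, and let Assumptions 1 and 2 hold. For $0<\alpha<1/2$, put $\ell_0=\log\{|\mathcal N|KNVs_1/(\alpha s_0)\}$. If $N\ge CH^2\ell_0^3$, then with probability at least $1-\alpha$, for every split and every $\nu\in\mathcal N$,*
$$\nu(\hat\psi_{B_n}-\psi_0)\le\Big(\beta(\nu)+C\sqrt{\ell_0^3/N}\Big)\min_k\nu(A_k-\psi_0)+C\sigma\sqrt{\ell_0/N}.$$

We now turn to lower bounds. The competing estimator may use all $n$ observations, may depend on $q$, and may lie outside the library.

**Theorem 2.** *Fix $q\in[1,\infty]$, $\delta\in(0,1)$ and $0<m<\infty$. There is $c>0$ such that the following holds whenever $1/c\le J\le mn$. For each of (a), (b) and (c) there is a library of constant candidates such that, for every estimator $\check\psi$ based on $n$ i.i.d. $N(0,\psi_0)$ observations, some $\psi_0$ with eigenvalues in $[1/2,3/2]$ has the stated property.*

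*(a) One norm. Here $K=2$, and*
$$\mathbb P\big\{\|\check\psi-\psi_0\|_q\ge(\beta_q-\delta)\tilde\theta_q\big\}\ge1/3.$$
*Moreover, $\tilde\theta_q\ge cJ^{1/q}/\sqrt n$ if $q<\infty$, and $\tilde\theta_q\ge cJ^{1/4}/\sqrt n$ if $q=\infty$.*

*(b) Two norms. Here $K=2$, and*
$$\mathbb P\big\{\|\check\psi-\psi_0\|_2\ge(1+c)\tilde\theta_2\ \text{ or }\ \|\check\psi-\psi_0\|_q\ge(\beta_q-\delta)\tilde\theta_q\big\}\ge1/3.$$
*Moreover, $\tilde\theta_2\ge cJ/\sqrt n$ and $\tilde\theta_q\ge cJ^{1/q}\sqrt{J/n}$.*

*(c) The remainder. Here $K$ is any integer in $[4,e^{J/16}]$, $\tilde\theta_q=0$, and*
$$\mathbb P\big\{\|\check\psi-\psi_0\|_q\ge c\Lambda_q\sqrt{\log K/n}\big\}\ge1/3.$$

Suppose that $J\asymp n$ and $p_n$ is fixed. In (a), the oracle risk exceeds $\Lambda_q/\sqrt n$ by a power of $J$. So no inequality of the form (4) holds with a constant below $\beta_q$, even after its remainder is multiplied by $J^{o(1)}$.

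In (b), the oracle risks have the same order as the errors of the sample covariance matrix. Any method with Frobenius constant 1 therefore has Schatten-$q$ constant at least $\beta_q$, as long as its remainders are of smaller order than those errors. In particular, no method is asymptotically optimal in both the Frobenius and the spectral norm for all libraries.

Part (c) shows that the remainder in (4) is optimal up to replacing $\ell$ by $\log K$.

## 4 Examples

Let the data be Gaussian, with the eigenvalues of $\psi_0$ in a fixed compact subset of $(0,\infty)$. Let $J\asymp n$, let $K$ be polynomial in $n$, and use $V$-fold cross-validation with $V$ fixed. For large $n$ we may take $s_0=1$ and $s_1=Jn$. The remainder in (4) is then $O(\Lambda_q\sqrt{\log n/n})$.

**Candidates that keep the sample variances.** This class includes banding, tapering and off-diagonal thresholding. A Schatten norm of a matrix is at least that of its diagonal. For small fixed $u>0$ and large $n$, each sample variance has error at least $u/\sqrt n$ with probability $1-O(u)$. By Markov's inequality, at least half of them do so with probability $1-O(u)$. Hence $J^{1/q}/\sqrt n=O_P(\tilde\theta_q)$, and (6) holds for every finite $q$. This includes exactly banded $\psi_0$, for which Boileau et al. (2021) note that their asymptotic conditions can fail.

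**Bandable matrices.** Suppose the off-diagonal entries of $\psi_0$ are $O(|j-l|^{-a-1})$ for an unknown $a>0$. Cai et al. (2010) showed that tapering attains squared spectral error of order $n^{-2a/(2a+1)}$ with one bandwidth, and squared Frobenius error of order $Jn^{-(2a+1)/(2a+2)}$ with another. When the library contains all bandwidths, $\hat\psi$ attains both rates in probability. More generally, it inherits every rate that any candidate attains in any unitarily invariant norm, down to the remainder in (5).

**Other norms.** By Proposition 3, any fixed number of further norms can be added as groups of size one, each with constant 2. Examples are the largest absolute entry and the largest absolute row sum.

## 5 Discussion

Selecting a covariance matrix estimator forces a choice of loss, and the cost in another loss can be a power of the dimension. Under Assumptions 1 and 2, aggregation reduces that cost to an explicit constant and a remainder, while keeping the constant 1 in the Frobenius norm.

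Our benchmark is the oracle for the training sets. Comparison with candidates refitted on the full data set would require a stability condition. The aggregate also need not inherit sparsity from the candidates. Its computation uses exact solutions of $O(N)$ convex programs per split, each with polynomially many terms, and we have not studied its numerical performance. Finally, the constant 2 in (5) cannot be lowered for the class of all unitarily invariant norms, but we have identified the best constant for an individual norm only within the Schatten family.

## Supplementary Material: Proofs

### Proof of Proposition 1

Here $\tilde\theta_2=1$ and $\tilde\theta_\infty=J^{-1/4}$. For some $w\in[0,1]$,
$$\psi-\psi_0=we_1e_1^\top+(1-w)J^{-1/4}I.$$
The two ratios are therefore at least $(1-w)J^{1/4}$ and $wJ^{1/4}$. ∎

### Proof of Proposition 2

By translation, take $A=0$. A subgradient $g$ of $\nu$ at $M$ satisfies $\nu^*(g)\le1$ and $\langle g,M\rangle=\nu(M)$. If $\phi=\nu$, then
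$$\nu(M-\psi)\le R+\langle g,M\rangle\le2R+\langle g,M-\psi\rangle,$$
which is (2).

Now let $\nu$ be a multiple of $\|\cdot\|_q$ with $1<q<\infty$. Put $\chi(y)=\beta_q^q|1+y|^q-|y|^q$. Applying (1) to $\xi=1+\zeta$ gives $\mathbb E\chi(\zeta)\ge0$ for every finitely supported $\zeta$ with mean zero. Two-point distributions then give $\chi(y)/y\ge\chi(y')/y'$ whenever $y>0>y'$. Hence $\chi(y)\ge\lambda_qy$ for all real $y$.

Taking $y=-1$ and $y=1/q$ shows that $1\le\lambda_q\le eq\beta_q^q$. Thus $0<\omega_q\le2e<6$, the penalty is convex, and $\nu^*(G)\le6$. By homogeneity, for all real $u,v$,
$$|v|^q\le\beta_q^q|u+v|^q-\lambda_q|u|^{q-1}\operatorname{sgn}(u)\,v.\tag{7}$$
The case $u=0$ uses $\beta_q\ge1$.

We use the following theorem of Heinävaara (2023). *For Hermitian matrices $Q_1,Q_2$ and $q>0$, there is a positive measure $\mu$ on $\mathbb R^2$ such that*
$$\|sQ_1+tQ_2\|_q^q=\int|su+tv|^q\,d\mu(u,v)\quad\text{for all real }s,t.$$

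If $M=0$, then $G=0$ and (2) is clear. Otherwise let $g$ be the gradient of $\nu$ at $M$. Apply the theorem to $Q_1=M$ and $Q_2=\psi-M$, rescaling $\mu$ so that it represents $\nu^q$. Differentiating in $t$ at $(s,t)=(1,0)$ gives
$$\int|u|^{q-1}\operatorname{sgn}(u)\,v\,d\mu=\nu(M)^{q-1}\langle g,\psi-M\rangle .$$
Integrating (7) therefore yields
$$\nu(M-\psi)^q\le(\beta_qR)^q+\lambda_q\nu(M)^{q-1}\langle g,M-\psi\rangle .$$
For $a\ge0$ and $b>0$, convexity gives $a\le b+(a^q-b^q)/(qb^{q-1})$. Hence
$$\nu(M-\psi)\le\beta_qR+\omega_q\big(\nu(M)/R\big)^{q-1}\langle g,M-\psi\rangle.\tag{8}$$
This is (2) when the coefficient of the inner product is at most 6.

In the remaining case, $\nu(M)>R$ and $G=6g$. The matrix $M'=RM/\nu(M)$ has the same gradient $g$. Also $\langle g,M'-\psi\rangle\ge0$ and $\nu(M-M')=\langle g,M-M'\rangle\ge0$. Applying (8) at $M'$,
$$\nu(M-\psi)\le\langle g,M-M'\rangle+\beta_qR+\omega_q\langle g,M'-\psi\rangle\le\beta_qR+6\langle g,M-\psi\rangle.\qquad∎$$

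### Proof of Proposition 3

Write $\ell$ for $\ell_0$. Assume $N\ge C_0H^2\ell^3$, where the absolute constant $C_0$ is chosen last. Fix a split and condition on its training set. Put
$$d(\nu)=\min_{0\le k\le K}\nu(A_k-\psi_0).$$
Since $A_0=0$, we have $d(\nu)\le\|\psi_0\|_2\le s_1$. Since $|\mathcal R|\le CN\ell$, there are at most $e^{C\ell}$ tests.

**Concentration.** The scaling $\nu\le\|\cdot\|_2$ implies $\|g\|_2\le\nu^*(g)$. Let $(g_t)$ be one of the sequences $(G_{it})_t$ or $(g_{ht})_t$, and put $\xi_t=\langle g_t,\psi_0-Y_t\rangle$. The matrix $g_t$ is chosen before $Y_t$ is seen, and $\|g_t\|_2\le6$. So the $\xi_t$ are martingale differences, and the conditional mean of $\exp(|\xi_t|/(6\sigma))$ is at most 2.

With probability at least $1-\alpha/V$, for all $h$ and all these sequences,
$$[S-\psi_0]_h\le\sigma,\quad\max_t|\xi_t|\le C\sigma\ell,\quad\Big|\sum_{t\le T}\xi_t\Big|\le C\sigma\sqrt{N\ell},\quad\sum_{t\le T}\xi_t^2\le C\sigma^2N.\tag{9}$$
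The first three bounds follow from the sub-exponential tail bound, Bernstein's inequality for martingales and a union bound.

For the fourth, put $b=(C\sigma\ell)^2$ and $u_t=\min(\xi_t^2,b)$. Because $e^y\le1+2y$ on $[0,1]$, the process $\exp\{\sum_{s\le t}(u_s-2\mathbb E_{s-1}u_s)/b\}$ is a supermartingale, where $\mathbb E_{s-1}$ conditions on the past. Thus $\sum_tu_t\le C\sigma^2N+Cb\ell\le C\sigma^2N$ with the required probability. Under the second bound, $u_t=\xi_t^2$.

The rest of the proof is deterministic on the event (9).

**The radii stay small.** Let $A_k$ attain $d(\nu_h)$. The seminorm $[\cdot]_h$ is at most $\nu_h$, and equals it on differences of candidates. Therefore
$$\nu_h(A^{(h)}-A_k)\le2[S-A_k]_h\le2d(\nu_h)+2\sigma,$$
and so
$$\nu_h(A^{(h)}-\psi_0)\le3d(\nu_h)+2\sigma.\tag{10}$$

Every matrix $g$ checked by group $h$ has $\nu_h^*(g)\le12$. By (9) and (10), an alarm requires $\rho_h\le12(3d(\nu_h)+2\sigma)+C\sigma\ell$. Initially $\rho_h=s_0\le\sigma$. Hence at all times
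$$\rho_h\le C(d(\nu_h)+\sigma\ell).\tag{11}$$

Each discarded round doubles a radius, so at most $H\log_2(Cs_1\ell/s_0)\le CH\ell$ rounds are discarded. The set $\mathcal T$ of kept rounds consequently satisfies
$$|\mathcal T|\ge N/4,\qquad\Big|\sum_{t\in\mathcal T}\xi_t\Big|\le C\sigma\sqrt{N\ell}+C\sigma H\ell^2\le C\sigma\sqrt{N\ell}.\tag{12}$$

**The total active weight does not increase.** Consider a kept round. For any group $h$ with $\mu_h>0$, the absence of an alarm gives
$$\langle g_{ht},Y_t-M_t\rangle=\langle g_{ht},Y_t-A^{(h)}\rangle-\nu_h(M_t-A^{(h)})<0.$$
Substituting $Y=Y_t$ in (3) rules out $\mu_0=0$. Thus $e(M_t)\le0$. With $z_{it}=\langle G_{it},M_t-Y_t\rangle$, the same substitution gives
$$\sum_{i\text{ active}}W_iz_{it}/D_i\le0.$$
For an active test in group $h$, we have $|z_{it}|\le12\rho_h+\rho_h\le D_i/2$. So the weights remain positive, and their sum over active tests does not increase in a kept round. A discarded round can only remove terms from that sum.

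A test that is active at the end was active throughout, and its final weight is at most $e^{C\ell}$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, such a test satisfies
$$\sum_{t\in\mathcal T}z_{it}\le CD_i\ell+\frac1{D_i}\sum_{t\in\mathcal T}z_{it}^2.\tag{13}$$

**Choice of a test.** Fix $\nu$ in group $h$, and let $A_k$ attain $d(\nu)$. Let $R$ be the smallest point of $\mathcal R$ with $R\ge d(\nu)$. Then
$$R\le(1+1/N)d(\nu)+\sigma/N,\qquad d(\nu_h)\le2R.\tag{14}$$
Put $D_*=(R\ell+\sigma)\sqrt{N/\ell}$. This lies between $s_0$ and $N^2s_1/2$, so there is $D\in\mathcal R\cap[D_*,2D_*]$. Take $i=(\nu,k,R,D)$, and write
$$z_{it}=a_t+\xi_t,\qquad a_t=\langle G_{it},M_t-\psi_0\rangle.$$

Proposition 2 gives $a_t\ge-2R$. In kept rounds, $a_t\le12\{\rho_h+\nu_h(A^{(h)}-\psi_0)\}$. By (10), (11) and (14), there is an absolute constant $C_1\ge2$ such that $b_*=C_1(R+\sigma\ell)$ bounds both $a_t$ in kept rounds and $26\rho_h$ at all times. If $C_0$ is large enough, then $D\ge4b_*$. The test is therefore always active, and (13) applies.

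Let $\bar a$ be the average of $a_t$ over $\mathcal T$, and suppose $\bar a>0$. From $(a_t+2R)(b_*-a_t)\ge0$, the average of $a_t^2$ is at most $b_*\bar a+2Rb_*$. Combining (9), (12) and (13),
$$\bar a\le C\sigma\sqrt{\ell/N}+\frac{CD\ell}N+\frac2D\big(b_*\bar a+2Rb_*+C\sigma^2\big).$$
Now $2b_*/D\le1/2$ and $Rb_*+\sigma^2\le C(R\ell+\sigma)^2$. It follows that
$$\bar a\le C(R\ell+\sigma)\sqrt{\ell/N},$$
which is also true if $\bar a\le0$.

By convexity and Proposition 2,
$$\nu(\hat\psi_{B_n}-\psi_0)\le\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\nu(M_t-\psi_0)\le\beta(\nu)R+\bar a.$$
Insert (14), and take a union bound over the $V$ splits. ∎

### Proof of Theorem 1

For $Q\ne0$, both $\log\|Q\|_q$ and $\log\Lambda_q$ are nondecreasing in $1/q$, with slopes at most $\log J$. The norms $\|\cdot\|_q/\Lambda_q$ and $\|\cdot\|_{q'}/\Lambda_{q'}$ therefore differ by at most the factor $J^{|1/q-1/q'|}$. For $r\le r'$, we also have $\|Q\|_{(r)}\le\|Q\|_{(r')}\le(r'/r)\|Q\|_{(r)}$. So the default grouping is valid, with $H\le C\ell$ and $\ell_0\le C\ell$. Work on the event of Proposition 3, and fix a split.

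Given $q$, round $1/q$ towards $1/2$ to the next grid point $1/q'$. The grid contains $1/2$. Riesz–Thorin interpolation for the centering operator, together with $\beta_2=1$, gives $\beta_{q'}\le\beta_q$. The two scaled norms differ by at most the factor $e^{1/(2N)}$. The bound for $q'$ thus gives, for every $k$,
$$\|\hat\psi_{B_n}-\psi_0\|_q\le(\beta_q+\varepsilon)\|A_k-\psi_0\|_q+C\sigma\Lambda_q\sqrt{\ell/N}.\tag{15}$$

Next put $\eta=C\sigma\sqrt{\ell/N}$. Since $\sqrt r\le\sum_{j\le r}j^{-1/2}$, for all $k$ and $r$ we have
$$\|\hat\psi_{B_n}-\psi_0\|_{(r)}\le(2+\varepsilon)\|A_k-\psi_0\|_{(r)}+\eta\sum_{j\le r}j^{-1/2}.$$
Let $\gamma_1\ge\dots\ge\gamma_J$ be the absolute eigenvalues of $A_k-\psi_0$. The right side is the $r$th Ky Fan norm of $\operatorname{diag}((2+\varepsilon)\gamma_j+\eta j^{-1/2})$. Domination in all Ky Fan norms implies domination in every unitarily invariant norm (Bhatia, 1997, Theorem IV.2.2). Hence
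$$\nu(\hat\psi_{B_n}-\psi_0)\le(2+\varepsilon)\nu(A_k-\psi_0)+\eta\Lambda(\nu)\sqrt{1+\log J}.\tag{16}$$

Average (15) and (16) over the splits, use convexity, and minimize over $k$. This proves (4) and (5). The asymptotic result follows from (4). ∎

### Proof of Theorem 2

Symmetrizing an estimator does not increase its error, so assume that $\Delta=\check\psi-I$ is symmetric. Let $q^*$ be the exponent conjugate to $q$. We take $\psi_0=I+\Gamma$, where $\Gamma$ is random, $\|\Gamma\|_\infty\le1/2$, and $\|\Gamma\|_2$ is constant. It suffices to prove the probability bounds on average over $\Gamma$. Constants other than $C$ may depend on $q,\delta,m$.

**Two tools.** The first is a form of Fano's inequality. Suppose that an event has probability at most $e^{-u}$ under the prior law of $\Gamma$, for each fixed data set. Then its probability under the joint law is at most
$$(n\|\Gamma\|_2^2+\log2)/u.\tag{17}$$
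Indeed, the relative entropy of the joint law with respect to the product of the prior and $N(0,I)^{\otimes n}$ is
$$\tfrac n2\,\mathbb E\{\operatorname{tr}\Gamma-\log\det(I+\Gamma)\}\le n\|\Gamma\|_2^2.$$
The data processing inequality, applied to the indicator of the event, gives (17).

The second is concentration on the rotation group (Meckes, 2019, Chapter 5). Let $U$ be Haar distributed on $SO(J)$, $J\ge3$. If $f$ is $\kappa$-Lipschitz in the Frobenius norm, then for all real $s$,
$$\mathbb E e^{s(f(U)-\mathbb Ef)}\le e^{Cs^2\kappa^2/J}.\tag{18}$$
For fixed symmetric $Q$ and $\Delta$, the function $f(U)=\langle UQU^\top,\Delta\rangle$ has mean $\operatorname{tr}Q\operatorname{tr}\Delta/J$. By Hölder's inequality, its Lipschitz constant is at most
$$2\sup_U\|QU^\top\Delta\|_2\le2\min\{\|Q\|_\infty\|\Delta\|_2,\ \|Q\|_{q^*}\|\Delta\|_q\}.\tag{19}$$

**The perturbation.** Choose a nonconstant $\xi$ that attains (1) to within $\delta/4$, scaled so that $|\xi|\le1/2$. Take diagonal matrices $\Xi$ whose entries lie in the support of $\xi$, with frequencies converging to its law as $J\to\infty$. Put $a=-\operatorname{tr}\Xi/J$ and $Z=\Xi+aI$. For large $J$,
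$$\operatorname{tr}Z=0,\qquad\|Z\|_\infty\le1,\qquad\|Z\|_q\ge(\beta_q-\delta/2)\|Z-aI\|_q.\tag{20}$$
For some $c_1>0$, every eigenvalue of $Z$ has multiplicity at least $c_1J$, and $\|Z\|_r\ge c_1J^{1/r}$ for all $r\in[1,\infty]$.

In part (a) with $q=\infty$, we use instead $Z=e_1e_1^\top-I/J$ and $a=1/2-1/J$. These also satisfy (20) for large $J$, and $\|Z\|_2\le1$.

Since $\beta_r\le2$, any traceless $Z$ satisfies
$$\|Z-bI\|_r\ge\|Z\|_r/2\quad\text{for all real }b\text{ and all }r\in[1,\infty].\tag{21}$$
This gives the asserted lower bounds on the oracle risks in both constructions below.

**Part (a).** Let $\tau=c_2/\sqrt n$ if $q<\infty$, and $\tau=c_2J^{1/4}/\sqrt n$ if $q=\infty$, with $c_2$ small. The candidates are $(1\pm\tau a)I$. For a sign $\varsigma$, put $\Gamma=\varsigma\tau UZU^\top$, and let $P_\varsigma$ be the marginal law of the data. In all cases,
$$\tilde\theta_q\le\tau\|Z-aI\|_q,\qquad n\|\Gamma\|_2^2\le c_2^2J,\qquad n^2\tau^4\|Z\|_2^2\le c_2^4J.$$

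Let $\Gamma'$ be an independent copy of $\Gamma$. Gaussian integration gives
$$1+\chi^2\big(P_\varsigma,N(0,I)^{\otimes n}\big)=\mathbb E\det(I-\Gamma\Gamma')^{-n/2}.$$
Since $\|\Gamma\Gamma'\|_\infty\le1/4$, the logarithmic series gives
$$-\log\det(I-\Gamma\Gamma')\le\langle\Gamma,\Gamma'\rangle+\tau^4\|Z\|_2^2.$$
By (18) and (19), the expectation is at most
$$\exp\{C(n^2/J+n)\tau^4\|Z\|_2^2\}\le\exp\{C(1+m)c_2^4\}.$$
For small $c_2$, the total variation distance between $P_+$ and $P_-$ is therefore at most $0.1$.

Put $b=\operatorname{tr}\Delta/J$. The events
$$E_\varsigma=\{\|bI-\varsigma\tau Z\|_q\ge\tau\|Z\|_q\}$$
depend only on the data. By the triangle inequality, at least one of them always occurs. So $P_\varsigma(E_\varsigma)\ge0.45$ for some sign, which we now fix.

Choose $Q$, depending on the data, with $\|Q\|_{q^*}\le1$ and $\langle Q,bI-\varsigma\tau Z\rangle=\|bI-\varsigma\tau Z\|_q$. Then
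$$\|\Delta-\Gamma\|_q\ge\langle UQU^\top,\Delta-\Gamma\rangle=\|bI-\varsigma\tau Z\|_q+\big\{\langle UQU^\top,\Delta\rangle-b\operatorname{tr}Q\big\}.$$
Let $t=\delta/16$. For fixed data, (18) and (19) show that the term in braces is below $-t\|\Delta\|_q$ with Haar probability at most $e^{-t^2J/C}$. Apply (17), regarding $U$ as the random parameter. For small $c_2$ and large $J$, this event has joint probability at most $0.1$.

Thus, with probability at least $0.35$,
$$\|\Delta-\Gamma\|_q\ge\tau\|Z\|_q-t\|\Delta\|_q.$$
If $\|\Delta\|_q\le2\tau\|Z\|_q$, the right side is at least $(1-2t)\tau\|Z\|_q$. Otherwise the triangle inequality gives $\|\Delta-\Gamma\|_q\ge\tau\|Z\|_q$. In both cases (20) yields $\|\Delta-\Gamma\|_q\ge(\beta_q-\delta)\tilde\theta_q$.

**Part (b).** Let $\tau=c_2\sqrt{J/n}$ and $\Gamma=\tau UZU^\top$. The candidates are $I$ and $(1+\tau a)I$. Hence $\tilde\theta_2\le\|\Gamma\|_2$ and $\|\Gamma\|_q\ge(\beta_q-\delta/2)\tilde\theta_q$.

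Choose $Q$, constant on the eigenspaces of $Z$, with $\|Q\|_{q^*}=1$ and $\langle Q,Z\rangle=\|Z\|_q$. The multiplicity bound gives $\|Q\|_\infty\le(c_1J)^{-1/q^*}$. Therefore
$$\|Q\|_2\|Z\|_2\le J(c_1J)^{-1/q^*}\le c_1^{-2}\|Z\|_q.$$

Put $t=c_1^2\delta/12$. For fixed data, (18) and (19) show that the event $\langle\Gamma,\Delta\rangle>t\|\Gamma\|_2\|\Delta\|_2$ has prior probability at most $\exp(-t^2J\|Z\|_2^2/C)$. Here $n\|\Gamma\|_2^2=c_2^2J\|Z\|_2^2$. By (17), the event has joint probability at most $1/2$ when $c_2$ is small and $J$ is large.

On its complement, suppose that $\|\Delta-\Gamma\|_2<(1+c)\tilde\theta_2$, where $(1+c)^2\le1+t^2$. The ratio $y=\|\Delta\|_2/\|\Gamma\|_2$ then satisfies $y^2-2ty\le t^2$, so $y\le3t$. Consequently,
$$\|\Delta-\Gamma\|_q\ge\|\Gamma\|_q-\|Q\|_2\|\Delta\|_2\ge(1-\delta/4)\|\Gamma\|_q\ge(\beta_q-\delta)\tilde\theta_q.$$

**Part (c).** By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_K\in\{-1,1\}^J$ with $|v_k^\top v_l|\le J/2$ for $k\ne l$. Put $\tau=c_2\sqrt{\log K/n}$ and
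$$\Gamma_k=\begin{cases}\tau J^{-1/2}\operatorname{diag}(v_k),&q\le2,\\ \tau v_kv_k^\top/J,&q>2.\end{cases}$$
Then $\|\Gamma_k\|_2=\tau$ and $\|\Gamma_k-\Gamma_l\|_q\ge\tau\Lambda_q/2$ for $k\ne l$. Let the candidates be $I+\Gamma_k$, and let $\Gamma$ be uniform on the $\Gamma_k$.

For fixed data, $\|\Delta-\Gamma\|_q<\tau\Lambda_q/4$ has prior probability at most $1/K$. By (17), its joint probability is at most $c_2^2+1/2$, which is at most $2/3$ for small $c_2$. ∎
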